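# SHARP HÖLDER EXPONENTS FOR THE SOLUTION MAPS OF ILL-POSED BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The set-valued approach to ill-posed bilevel programs minimizes $\mathcal F(x)=F(x,S(x))$, where $S$ is the lower-level solution map, with values in $\mathbb R^m$. For smooth $F$, this objective is Lipschitz whenever $S$ is. We determine how far the assumption on $S$ can be weakened on the Hölder scale. Let $S$ be closed, locally bounded and nonempty-valued, let $1\le s<\infty$, and suppose that $\mathcal F$ is Lipschitz around a given point for every $F$ of class $C^s$ with $l<m$ components. We prove that $S$ is Hölder around this point, with exponent $1/(s+\min\{s-1,1\}^2)$ if $l=1$ and $1/s$ if $l\ge2$. For $s>1$, neither exponent can be increased, even for lower-level problems that are convex in the follower's variable. Thus the Lipschitz assumption is necessary for $C^1$ objectives, whereas scalar $C^k$ objectives, $k\ge2$, force only the exponent $1/(k+1)$. For $m\ge2$, scalar analytic objectives force no fixed modulus of continuity. We also construct a solution map that is nowhere Lipschitz-like, although $\mathcal F$ is locally Lipschitz for every $C^2$ objective with $l<m$ components.

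## 1. INTRODUCTION

In the hierarchical game of von Stackelberg [11], a leader chooses $x$ from a closed set $X\subseteq\mathbb R^n$, and a follower answers with an element of
$$S(x):=\arg\min_y\{f(x,y):\ y\in K(x)\}\subseteq\mathbb R^m. \tag{1.1}$$
If the answer $y(x)$ is unique, the leader minimizes $F(x,y(x))$ over $X$. If $y(\cdot)$ is also Lipschitz, this problem is accessible to nonsmooth optimization [4, 9]. If the answer is not unique, the program is called ill-posed, and the optimistic and pessimistic leaders respectively minimize
$$\varphi_o(x):=\min\{F(x,y):y\in S(x)\},\qquad \varphi_p(x):=\max\{F(x,y):y\in S(x)\}.$$
Zemkoho [12] proved that the optimistic problem is locally and globally equivalent to the set-valued problem
$$(P_s)\qquad \min_x\ \mathcal F(x):=F(x,S(x))\quad\text{s.t. } x\in X,$$
which also makes sense when $F$ has $l\ge2$ components.

The regularity needed in this approach is that of $\mathcal F$, but the assumptions are placed on $S$. The optimality conditions of [12, Theorem 2.3] at a solution $(\bar x,\bar z)$ use the qualification condition (QC)
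$$D^*\mathcal F(\bar x|\bar z)(0)\cap(-N_X(\bar x))=\{0\}, \tag{1.2}$$
where $D^*$ and $N$ are the limiting coderivative and normal cone [8]. It is obtained by assuming that
$$D^*S(\bar x|y)(0)\cap(-N_X(\bar x))=\{0\}\quad\text{for all } y\in S(\bar x)\text{ with }F(\bar x,y)=\bar z. \tag{1.3}$$
Similarly, the discussion of solution methods in [12, Section 5] starts from the fact that $\mathcal F$ inherits Aubin's Lipschitz-like property [1] from $S$. We ask how much of this assumption is needed if the conclusion is to hold for every smooth leader.

**Definition 1.1.** The map $S$ has *property $L(s,l)$ at $\bar x$* if, for every $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ of class $C^s$, the map $\mathcal F$ is Lipschitz around $\bar x$ in the Hausdorff distance. The constant and the neighborhood may depend on $F$.

If $S$ is single-valued, or if $l\ge m$, the coordinate functions of $y$ show that this property forces $S$ to be Lipschitz. For an ill-posed problem it need not. Consider, for $x$ near $0\in\mathbb R$ and $y\in\mathbb R^2$,
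$$S(x):=\arg\min_y\{\max(0,x-|y|^2)^2:\ |y|\le1\}=\{y:\ x\le|y|^2\le1\}. \tag{1.4}$$
A hole of radius $\sqrt x$ opens at $x=0$, and the $C^1$ objective $|y|^{3/2}$ gives $\varphi_o(x)=\max(x,0)^{3/4}$. Now let $F$ be scalar and $C^2$, and let $y\in S(x)\setminus S(x')$. Take a unit vector $e\perp\nabla_yF(x',y)$ with $\langle e,y\rangle\ge0$, and take $h>0$ with $|y+he|^2=x'$. Then $h^2\le x'-x$, so
$$F(x',y+he)-F(x,y)=O(|x'-x|).$$
Hence $S$ has property $L(2,1)$, but not $L(1,1)$.

Our main result gives the largest Hölder exponent of $S$ implied by $L(s,l)$, for closed, locally bounded, nonempty-valued maps and real $s\ge1$.

| Number of objectives | $1\le s\le2$ | $2\le s<\infty$ |
|---|---|---|
| $l=1<m$ | $1/(s^2-s+1)$ | $1/(s+1)$ |
| $2\le l<m$ | $1/s$ | $1/s$ |
| $l\ge m$ (trivial) | $1$ | $1$ |

In particular, the exponent $1/2$ of (1.4) is not the worst one for scalar $C^2$ objectives: the correct value is $1/3$. The table is unchanged if we admit only *convex lower-level problems*. By this we mean that $f$ is $C^\infty$ and convex in $y$, and that $K$ is compact, convex and independent of $x$.

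Sufficient conditions for the Lipschitz continuity of $\varphi_o$, through coderivatives of $S$, are developed in [5]. The closest earlier work on the converse is by Chen, Xu and Zhang [3, Theorem 3.1(d)]. Their result states that a map $S$ with nonempty compact values is locally Lipschitz if $\varphi_o$ is locally Lipschitz for every locally Lipschitz $F$. It does not cover the smooth objectives used in [12]. We show that $C^1$ objectives suffice for their conclusion, that no class $C^s$ with $s>1$ does, and what remains true for each such class. We are not aware of earlier results on these exponents. The idea of testing regularity by composition with all smooth maps is familiar from Boman's theorem [2], where the tests are curves in the domain.

Section 2 treats scalar objectives, including $C^\infty$ and analytic ones. Section 3 treats vector-valued objectives. Section 4 gives two examples that compare (1.2) with (1.3), and Section 5 discusses the scope of the results.

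## 2. OPTIMISTIC BILEVEL OPTIMIZATION

Throughout, we normalize $\bar x=0$ and assume:

**(A)** On some closed ball $V$ centered at $0$, the map $S$ has nonempty values and compact graph.

Every closed set is the zero set of a nonnegative $C^\infty$ function, so every such map has the form (1.1) on $V$.

We write $d_H$ for the Hausdorff distance, and continuity of $S$ refers to this distance. The map $S$ is *$\alpha$-Hölder around* a point if $d_H(S(x),S(x'))\le C|x-x'|^\alpha$ for all $x,x'$ near that point. Under (A), the following are equivalent by [8, Theorems 1.42 and 4.10]:

- $S$ is Lipschitz around $0$;
- $S$ is Lipschitz-like around $(0,y)$ for all $y\in S(0)$;
- $D^*S(0|y)(0)=\{0\}$ for all $y\in S(0)$.

The same applies to $\mathcal F$. For noninteger $s$, the class $C^s$ consists of the $C^{\lfloor s\rfloor}$ functions whose highest derivatives are locally Hölder with exponent $s-\lfloor s\rfloor$. We set
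$$\sigma:=\min\{s-1,1\},\qquad q(s):=s+\sigma^2.$$
In any Euclidean space, $\chi$ denotes a radially nonincreasing $C^\infty$ function with $\chi(0)=1$ and support in the ball of radius $1/2$. In this section, $F$ is scalar unless stated otherwise.

### 2.1. Regularity forced on the solution map

We first show that $S$ is continuous, and that its worst behavior is confined to the point $0$.

**Proposition 2.1.** Assume (A), and let $\varphi_o$ be Lipschitz around $0$ for every $F\in C^\infty$. Then $S$ is continuous on a neighborhood $U$ of $0$. Around each point of $U\setminus\{0\}$ it is $1/2$-Hölder, and it is Lipschitz around each such point if its values are convex.

*Proof.* Let $\mathcal G$ consist of the functions $|\cdot-p|^2$ with $p\in S(V)$ and $\langle a,\cdot\rangle$ with $|a|=1$. Put $\psi_g(x):=\min_{S(x)}g$ for $g\in\mathcal G$.

Suppose that there are nonzero points $x_j\to0$, none of which has a neighborhood on which the $\psi_g$ share a Lipschitz constant. Along a subsequence, choose smooth functions $\theta_j$ with disjoint compact supports and $\theta_j=1$ near $x_j$. Let $\epsilon_j:=2^{-j}/\|\theta_j\|_{C^j}$. Choose $g_j\in\mathcal G$ such that $\psi_{g_j}$ has a difference quotient exceeding $j/\epsilon_j$ between two points of $\{\theta_j=1\}$ within distance $1/j$ of $x_j$. Then
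$$F(x,y):=\sum_j\epsilon_j\theta_j(x)g_j(y)$$
is $C^\infty$, and its value function is not Lipschitz around $0$. This is a contradiction.

Hence the $\psi_g$ share a Lipschitz constant $L$ around each small nonzero point. The quadratic functions give $\operatorname{dist}(p,S(x'))^2\le L|x-x'|$ for $p\in S(x)$. If the values are convex, the linear functions give $d_H(S(x),S(x'))\le L|x-x'|$.

Finally, the hypothesis applied to $|y-p|^2$ gives $\operatorname{dist}(p,S(x))\to0$ as $x\to0$, for each $p\in S(0)$. Together with (A), this yields continuity at $0$. $\square$

This localization argument is modeled on the one in Peetre's characterization of differential operators [10]. The next lemma moves a violation of the Hölder inequality away from its limit point, and then reproduces it at any smaller scale.

**Lemma 2.2.** Assume (A), and let $S$ be continuous near $0$. Let $q_j\ge1$ be such that $S$ is not $1/q_j$-Hölder around $0$ for any $j$. After translating $y$ and passing to a subsequence, there are $x_j,x_j'$, $y_j\in S(x_j)$ and $r_j>0$ such that $(x_j,y_j)\to0$ and, with $\delta_j:=|x_j-x_j'|$,
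$$\operatorname{dist}(y_j,S(x_j'))\ge r_j,\quad \delta_j=o(|x_j|),\quad r_j=o(|y_j|),\quad \delta_j=o(r_j^{q_j}). \tag{2.1}$$
Moreover, for any $w_j\in(0,r_j]$, there are $u_j,u_j'\in[x_j,x_j']$ and $v_j\in S(u_j)$ with
$$|v_j-y_j|\le r_j,\qquad \operatorname{dist}(v_j,S(u_j'))\ge w_j,\qquad |u_j-u_j'|\le 2\delta_jw_j/r_j. \tag{2.2}$$

*Proof.* Fix a large $j$ and put $\alpha:=1/q_j$. Call $x,x'$ *close* if $|x|,|x'|\le1/j$ and $j|x-x'|\le\min\{|x|,|x'|\}$.

Suppose that $d_H(S(x),S(x'))\le j|x-x'|^\alpha$ for all close pairs. Summing along the points $(j/(j+1))^ix$, $i\ge0$, and using continuity at $0$, we obtain $d_H(S(x),S(0))\le C|x|^\alpha$ for $|x|\le1/j$. A pair in this ball that is not close satisfies $|x|,|x'|\le(j+1)|x-x'|$. Thus $S$ is $\alpha$-Hölder on the ball, contrary to the assumption.

Consequently, there are a close pair $x_j,x_j'$ and a point $y_j\in S(x_j)$ with
$$R_j:=\operatorname{dist}(y_j,S(x_j'))>j|x_j-x_j'|^{1/q_j}.$$
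By continuity, $R_j\to0$. After passing to a subsequence and translating, $y_j\to0$.

If $|y_j|<R_j/4$, choose $x''\in[x_j,x_j']$ with $\operatorname{dist}(y_j,S(x''))=R_j/2$. Replace $x_j$ by $x''$, and $y_j$ by a nearest point of $S(x'')$. In either case we now have
$$|y_j|\ge R_j/4,\qquad \operatorname{dist}(y_j,S(x_j'))\ge R_j/2,\qquad |x_j|\ge(j-1)\delta_j.$$
Then $r_j:=R_j/\sqrt j$ satisfies (2.1).

For (2.2), let $N:=\lfloor r_j/w_j\rfloor\ge r_j/(2w_j)$. On the way from $x_j$ to $x_j'$, mark the first points at which $\operatorname{dist}(y_j,S(\cdot))$ equals $0,w_j,\dots,Nw_j$. Some two consecutive marks $u_j,u_j'$ are at distance at most $\delta_j/N$. Take for $v_j$ a point of $S(u_j)$ nearest to $y_j$, and apply the triangle inequality. $\square$

We now build one objective that detects all these violations. Placing a small well at each $v_j$ is not enough, since $\varphi_o$ would see only the deepest well available to the follower. The objective must depend on $x$ so that the $j$th well is the deepest one at $x=u_j$. This requirement produces the term $\sigma^2$ in $q(s)$.

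**Theorem 2.3.** Assume (A), let $1\le s\le\infty$, and let $\varphi_o$ be Lipschitz around $0$ for every $F\in C^s$.

(a) If $s<\infty$, then $S$ is $1/q(s)$-Hölder around $0$.

(b) If $s=\infty$, then $S$ is $\alpha$-Hölder around $0$ for some $\alpha>0$.

*Proof.* Suppose not. By Proposition 2.1, Lemma 2.2 applies, with $q_j=q(s)$ in (a) and $q_j=j$ in (b). In the latter case, $\delta_j=o(r_j^N)$ for every $N$. Define depths $A_j$ and widths $w_j$ as follows, and put $M_j:=A_jr_j/(\delta_jw_j)$.

| | $A_j$ | $w_j$ | $M_j$ |
|---|---|---|---|
| $1\le s\le2$ | $\delta_jr_j^\sigma$ | $A_j^{1/s}$ | $(r_j^{q(s)}/\delta_j)^{1/s}$ |
| $2<s<\infty$ | $\delta_jr_j$ | $(A_jr_j^{2-s})^{1/2}$ | $(r_j^{q(s)}/\delta_j)^{1/2}$ |
| $s=\infty$ | $\delta_j^{5/4}$ | $\delta_j^{1/2}$ | $r_j\delta_j^{-1/4}$ |

In each case, $M_j\to\infty$ and $w_j=o(r_j)$. Take $u_j,u_j',v_j$ from (2.2), and write $z=(x,y)$ and $z_j:=(u_j,v_j)$.

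Along a subsequence, $u_j/|u_j|$ and $z_j/|z_j|$ converge. Let $\mu(x)$ and $\lambda(z)$ be the inner products with the respective limits, and set
$$d_j:=\mu(u_j),\qquad \rho_j:=\lambda(z_j).$$
These numbers tend to $0$, and (2.1)–(2.2) give $\delta_j=o(d_j)$ and $r_j=o(\rho_j)$. After thinning and renumbering the sequence,
$$0<d_j\le2\rho_j\le1,\quad w_j\le r_j\le\rho_j,\quad d_{j+1}\le d_j/4,\quad \rho_{j+1}\le\rho_j/32,\quad M_j\ge4^j.$$
Further thinning preserves these inequalities. Put $\chi_j(z):=\chi((z-z_j)/\rho_j)$. On the support of $\chi_j$ we have $\rho_j/2\le\lambda\le3\rho_j/2$, so these supports are disjoint.

It suffices to find $F\in C^s$ such that, for all $j$,
$$F(u_j,y)\ge F(z_j)+2^{-j}A_j\quad\text{whenever } |y-v_j|\ge w_j. \tag{2.3}$$
Indeed, let $L$ be a Lipschitz constant of $F$ on $V\times S(V)$. Then (2.2) and (2.3) give the contradiction
$$\frac{\varphi_o(u_j')-\varphi_o(u_j)}{|u_j'-u_j|}\ge2^{-j-1}M_j-L\to\infty.$$

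*Case 1: $1\le s\le2$.* Since $A_j=o(d_j\rho_j^\sigma)$, we may assume $w_j^s=A_j\le d_j\rho_j^\sigma/4$. Let $F:=\sum_j2^{-j}F_j$, where
$$F_j(z):=\rho_j^\sigma\chi_j(z)\big(d_j/2-\mu(x)\big)-w_j^s\,\chi\big((z-z_j)/w_j\big).$$
Each of the two terms has the form $h^s\Psi((z-z_j)/h)$, with $0<h\le1$ and $\Psi$ bounded in $C^2$ independently of $j$. Hence the $F_j$ are bounded in $C^s$, and $F\in C^s$.

We have $F(z_j)=-2^{-j}(\rho_j^\sigma d_j/2+A_j)$. Let $z=(u_j,y)$ with $|y-v_j|\ge w_j$. Then $F_j(z)\ge-\rho_j^\sigma d_j/2$. For $i\ne j$, the monotonicity of $\chi$ gives
$$F_i(z)\ge\rho_i^\sigma\chi_i(z)(d_i/4-d_j).$$
This is nonnegative for $i<j$, and at least $-\rho_j^\sigma d_j$ for $i>j$. At most one term of the series is nonzero at $z$. Hence $F(z)\ge-2^{-j}\rho_j^\sigma d_j/2$, which is (2.3).

*Case 2: $2<s<\infty$.* Let $\kappa$ be the smallest odd positive integer with $\liminf_jd_j\rho_j^{\kappa-s}=0$, and put $B_j:=d_j(\rho_j/4)^\kappa$. Then $A_j=o(B_j)$. For $\kappa=1$, this follows from $\delta_j=o(d_j)$ and $r_j=o(\rho_j)$. For $\kappa>1$, minimality gives $B_j\ge c\rho_j^{s+2}$ with some $c>0$, whereas $A_j=o(r_j^{s+2})$.

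Thin the sequence so that $A_j\le B_j$ and $d_j\rho_j^{\kappa-s}\le2^{-j}$. Put $H_j:=2^{-j}\rho_j^{s-2}$, so that $H_jw_j^2\ge2^{-j}A_j$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/16]$ and to $1$ on $[1/8,\infty)$. The function
$$h(t):=\sum_i(d_i-d_{i+1})\vartheta(t/\rho_i)$$
is nonnegative and vanishes for $t\le0$. It is at least $d_j$ for $t\ge\rho_j/8$, and equals $d_j$ on $[\rho_j/8,2\rho_j]$. With $\lambda=\lambda(z)$, define
$$F(z):=\lambda^\kappa\big(h(\lambda)-\mu(x)\big)+\sum_i\chi_i(z)\big(H_i|z-z_i|^2-B_i\big). \tag{2.4}$$
This is the polynomial $-\lambda^\kappa\mu(x)$ plus the sum of the smooth functions
$$F_i:=(d_i-d_{i+1})\lambda^\kappa\vartheta(\lambda/\rho_i)+\chi_i\,(H_i|z-z_i|^2-B_i).$$
On any fixed ball,
$$\|F_i\|_{C^k}\le C_k\big(d_i+d_i\rho_i^{\kappa-k}+H_i\rho_i^{2-k}\big). \tag{2.5}$$
For integer $k$, this follows by differentiation. For other $k$, interpolate each term between consecutive integers, using that $\kappa$ is an integer. The bounds are summable for $k=s$, so $F\in C^s$.

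We have $F(z_j)=-B_j$. On the support of $\chi_i$, we have $h(\lambda)=d_i$ and $B_i\le\lambda^\kappa d_i/2$. Therefore
$$F(u_j,y)\ge\lambda^\kappa(d_i/2-d_j)\quad\text{on this support},$$
while $F(u_j,y)=\lambda^\kappa(h(\lambda)-d_j)$ outside all the supports. For $z=(u_j,y)$ with $|y-v_j|\ge w_j$, there are four possibilities.

1. If $\lambda\le0$, then $F(z)=-d_j\lambda^\kappa\ge0$, because $\kappa$ is odd.
2. If $0<\lambda\le\rho_j/8$, then $F(z)\ge-d_j\lambda^\kappa\ge-B_j/2$.
3. If $\lambda>\rho_j/8$ and $z\notin\operatorname{supp}\chi_j$, then only supports with $i<j$ can contain $z$. Hence $F(z)\ge0$.
4. If $z\in\operatorname{supp}\chi_j$, then $F(z)+B_j=\chi_jH_j|z-z_j|^2+(1-\chi_j)B_j\ge\min\{H_jw_j^2,B_j\}$.

In each case, (2.3) holds.

*Case 3: $s=\infty$.* Put $H_j:=\delta_j^{1/4}$. Then $H_jw_j^2=A_j$, and $H_j=o(\rho_j^N)$ for every $N$.

Suppose first that $\log d_j/\log\rho_j$ is unbounded. Take $\kappa=1$ and $B_j:=d_j\rho_j/4$, so that $A_j=\delta_jH_j=o(B_j)$. After thinning, $A_j\le B_j$ and $d_j,H_j\le\rho_j^j$. The function (2.4) satisfies (2.3) as before. It is $C^\infty$, because the bounds (2.5) are summable for every $k$.

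Otherwise, $d_j\ge\rho_j^N$ for some $N$, and after thinning $H_j\le d_j^j$. Then
$$F(x,y):=\sum_iH_i\,\chi\big((x-u_i)/d_i\big)\,|y-v_i|^2$$
is $C^\infty$. Its $i$th term is supported where $d_i/2\le\mu(x)\le3d_i/2$, and these sets are disjoint. Thus $F(u_j,y)=H_j|y-v_j|^2$, which gives (2.3). $\square$

For $s=1$, the theorem is a converse to the observation in [12, Section 5]. Under (A), we have $D^*\mathcal F(0|z)(0)=\{0\}$ for all $C^1$ objectives and all $z\in\mathcal F(0)$ if and only if $D^*S(0|y)(0)=\{0\}$ for all $y\in S(0)$. Under (A), it also strengthens [3, Theorem 3.1(d)] from Lipschitz to continuously differentiable objectives.

### 2.2. Sharpness of the exponent

A *path through* $(x,y)\in\operatorname{gph}S$ is a continuous selection $y(\cdot)$ of $S$, defined near $x$, with $y(x)=y$. Its *rate* is
$$\limsup_{x'\to x}\frac{|F(x',y(x'))-F(x,y)|}{|x'-x|}.$$

**Lemma 2.4.** Let $S$ be continuous, with nonempty compact values, on an open ball $U$ centered at $0$. Let $F$ be continuous, with values in $\mathbb R^l$.

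(a) If a path of rate at most $L$ passes through every $(x,y)\in\operatorname{gph}S$ with $x\in U\setminus\{0\}$, then $\mathcal F$ is $L$-Lipschitz on $U$.

(b) If $l=1$ and this holds at those points where $F(x,y)=\varphi_o(x)$, then $\varphi_o$ is $L$-Lipschitz on $U$.

*Proof.* Let $\psi:=\operatorname{dist}(z,\mathcal F(\cdot))$, with arbitrary $z\in\mathbb R^l$, in (a), and let $\psi:=\varphi_o$ in (b). Then $\psi$ is continuous. Following a path through a point that attains $\psi(x)$, we get
$$\limsup_{x'\to x}\frac{\psi(x')-\psi(x)}{|x'-x|}\le L\qquad(x\ne0).$$
The mean value inequality for Dini derivatives, applied on segments, shows that $\psi$ is $L$-Lipschitz. $\square$

Our examples remove a shrinking piece from a fixed set. Given $\omega\in[1,\infty)^m$, put
$$\Delta_ty:=(t^{\omega_1}y_1,\dots,t^{\omega_m}y_m),$$
and call $\langle\omega,\beta\rangle$ the *weight* of the monomial $y^\beta$. We write $u\circ v$ for the componentwise product. The data of the construction are:

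- a closed set $\Gamma\ni0$ with $\Delta_t\Gamma=\Gamma$ for all $t>0$;
- a relatively open subset $E$ of $\Gamma$ whose closure $\bar E$ is a compact subset of $(0,\infty)^m$;
- a smooth function $\tau:(0,\infty)\to(0,\infty)$ with $\tau(0+)=0$ and $0\le r\tau'(r)\le\tau(r)$.

Set $K:=\Gamma\cap[-1,1]^m$ and
$$S(0):=K,\qquad S(x):=K\setminus\Delta_tE\quad\text{for }x\ne0,\text{ where } t:=\tau(|x|). \tag{2.6}$$
This map has closed graph, $0\in S(x)$ for all $x$, and $d_H(S(x),K)=O(t)$.

For small $x\ne0$, call $(x,y)\in\operatorname{gph}S$ a *moving point* if $y\in\Delta_t\bar E$. A constant path passes through every other point of the graph. Through a moving point passes the path
$$y(x'):=\Delta_{\tau(|x'|)/t}\,y. \tag{2.7}$$
In particular, $S$ is continuous near $0$.

For $F\in C^s$ with $1<s<\infty$, put $D:=\lceil s\rceil-1$. Let $P$ be the Taylor polynomial of degree $D$ of $F(0,\cdot)$ at $0$, and let $R(x,y):=F(x,y)-P(y)$. If $0\le k\le D$, $|x|\le t^s$ and $|y|=O(t)$, Taylor's formula gives
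$$|\nabla_y^kR(x,y)|\le C\big(|y|^{s-k}+|x|^{\min\{1,s-k\}}\big)=O(t^{s-k}). \tag{2.8}$$

**Proposition 2.5.** For the map (2.6), $\varphi_o$ is Lipschitz around $0$ in each of the following cases.

(a) $F\in C^s$ with $1<s<\infty$; $\tau(r)=r^{1/q(s)}$; and the monomials of degree at most $D$ have distinct weights, all smaller than $s$.

(b) $F$ is real analytic; $r=o(\tau(r)^N)$ as $r\downarrow0$ for every $N$; and all monomials have distinct weights.

*Proof.* In (b), set $\sigma=1$. Subtracting $F(x,0)$, we may assume $F(\cdot,0)=0$, so that $\varphi_o\le0$. By Lemma 2.4(b), we need only consider moving points $(x,y)$ with $F(x,y)=\varphi_o(x)$ and $x$ small. At such a point, put
$$g(\theta):=F(x,\Delta_{e^\theta}y),\qquad|\theta|\le1.$$
The rate of (2.7) is at most $|\nabla_xF(x,y)|+|g'(0)|/|x|$. It therefore suffices to prove $g'(0)=O(|x|)$, uniformly over these points.

If $F(0,\cdot)$ is negative somewhere on $K$, then $\varphi_o$ stays below a negative constant near $0$. Since $F\to0$ on moving points, there is then no point to consider. Assume that $F(0,\cdot)\ge0$ on $K$.

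The function $\nabla_xF$ is locally $\sigma$-Hölder and vanishes for $y=0$. Hence $|F(x,v)-F(0,v)|\le C|x||v|^\sigma$ near the origin. The points $\Delta_{e^\theta}y$ lie in $K$ and have norm $O(t)$, and $g(0)\le0$. It follows that
$$g(\theta)-g(0)\ge-C|x|t^\sigma,\qquad 0\le F(0,y)\le C|x|t^\sigma. \tag{2.9}$$

(a) Here $|x|=t^{s+\sigma^2}$, so (2.8) and (2.9) give $P(y)=O(t^s)$. If $P\ne0$, it has a unique monomial of least weight $w<s$. Since $\bar E$ is compact in $(0,\infty)^m$, we then have $|P|\ge ct^w$ on $\Delta_t\bar E$ for small $t$, with $c>0$. Again, there is no point to consider.

Let $P=0$. On a ball of radius $O(t)$ around $0$, the gradient $\nabla_yF(x,\cdot)$ has size $O(t^{s-1})$ and $\sigma$-Hölder constant $O(t^{s-1-\sigma})$. The second bound is immediate for $s\le2$, and follows from (2.8) with $k=2$ for $s>2$. With $v:=\Delta_{e^\theta}y$, we have
$$g'(\theta)=\langle\nabla_yF(x,v),\omega\circ v\rangle,\qquad|v-y|\le Ct|\theta|.$$
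Thus $|g'(\theta)-g'(0)|\le Ct^s|\theta|^\sigma$. Together with (2.9), this gives
$$-C|x|t^\sigma\le g'(0)\theta+Ct^s|\theta|^{1+\sigma}.$$
Taking $\theta=\pm t^\sigma$ yields $|g'(0)|\le C(|x|+t^{s+\sigma^2})=2C|x|$.

(b) If $F(0,\cdot)$ vanishes near $0$, then $\nabla_yF(x,y)=O(|x|)$, and hence $g'(0)=O(|x|)$. Otherwise, its power series has a unique monomial of least weight $w$. Then $|F(0,\cdot)|\ge ct^w$ on $\Delta_t\bar E$ for small $t$. Since $|x|=o(t^w)$, no moving point satisfies (2.9) for small $x$. $\square$

The last step in (a) is a version of Glaeser's inequality [6], which bounds the derivative of a nonnegative function by its value and its curvature.

To obtain convex lower-level problems, let $m\ge2$ and $1\le\omega_1<\dots<\omega_m$, and set
$$\gamma(y):=\sum_{i<m}|y_i|^{\omega_m/\omega_i}-y_m,\qquad\Gamma:=\{\gamma\le0\}.$$
The function $\gamma$ is convex and $C^1$, and $\gamma(\Delta_ty)=t^{\omega_m}\gamma(y)$. Choose $c\in(0,\infty)^m$ with $\gamma(c)=0$, and put $a:=\nabla\gamma(c)$. By strict convexity in the first $m-1$ variables, $c$ is the only maximizer of $\langle a,\cdot\rangle$ on $\Gamma$. Hence the convex caps
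$$E:=\{y\in\Gamma:\ \langle a,y-c\rangle>-\eta\} \tag{2.10}$$
shrink to $c$ as $\eta\downarrow0$, and are admissible in (2.6) for small $\eta$. For $x\ne0$,
$$S(x)=\{y\in K:\ G(x,y)\le0\},\qquad G(x,y):=\langle a,\Delta_{1/\tau(|x|)}y-c\rangle+\eta.$$
The map $S$ is therefore the solution map for the minimization over $K$ of
$$f(x,y):=e^{-1/|x|^2}\int_0^{\max\{G(x,y),0\}}e^{-1/r}\,dr,\qquad f(0,y):=0.$$
This function is convex in $y$. For each $\tau$ used below, every derivative of $G$ grows at most polynomially in $1/|x|$, locally uniformly in $y$. Hence $f\in C^\infty$.

Finally, $\Delta_tc\in S(0)$ for small $t$, and every $y\in S(x)$ satisfies $\langle\Delta_{1/t}a,\Delta_tc-y\rangle\ge\eta$. Consequently,
$$d_H(S(x),S(0))\ge\frac{\eta}{|a|}\,\tau(|x|)^{\omega_m}\quad\text{for small }x\ne0. \tag{2.11}$$

**Theorem 2.6.** Let $n\ge1$, $m\ge2$ and $1<s<\infty$.

(a) There is a map satisfying (A) and $L(s,1)$ at $0$ for which
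$$\liminf_{x\to0}\,d_H(S(x),S(0))/|x|^{1/q(s)}>0.$$

(b) For each $\alpha>1/q(s)$, there is a convex lower-level problem whose solution map is semialgebraic, has property $L(s,1)$ at $0$, and is not $\alpha$-Hölder around $0$.

(c) For each positive function $\nu$ with $\nu(0+)=0$, there is a convex lower-level problem such that $\mathcal F$ is Lipschitz around $0$ for every scalar analytic $F$, while
$$\limsup_{x\to0}\,d_H(S(x),S(0))/\nu(|x|)=\infty.$$

*Proof.* We may take $m=2$ and append zero coordinates. The maps below have connected values, so $\mathcal F(x)=[\varphi_o(x),\varphi_p(x)]$. It is thus enough to apply Proposition 2.5 to $F$ and $-F$.

(a) Use (2.6) with one lower-level variable, $\omega=1$, $\Gamma=\mathbb R$, $E=(1,2)$ and $\tau(r)=r^{1/q(s)}$. This gives the sets $[-1,1]\setminus(t,2t)$. Let $S(x)$ be their images under $\theta\mapsto(\cos\pi\theta,\sin\pi\theta)$. For small $x\ne0$, this is the unit circle with an arc of length $\pi t$ removed, which gives the distance estimate. Apply Proposition 2.5(a) to $\pm F(x,\cos\pi\theta,\sin\pi\theta)$.

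(b) Decreasing $s$ slightly, we may assume that it is rational. Use (2.10) with $\tau(r)=r^{1/q(s)}$ and $\omega=(1,1+\epsilon)$, where $\epsilon>0$ is rational and
$$\epsilon D<s-D,\qquad 1+\epsilon<\alpha q(s).$$
Since $s-D\le1$, the weights $\beta_1+\beta_2+\epsilon\beta_2$ with $\beta_1+\beta_2\le D$ are distinct and smaller than $s$. Proposition 2.5(a) and (2.11) give the result.

(c) Choose a decreasing positive sequence with $b_j,\nu(b_j)\le2^{-j^2}$. Use (2.10) with
$$\omega=(1,\sqrt2),\qquad\tau(r):=\sum_{j\ge1}2^{-j}\frac r{r+b_j}.$$
This $\tau$ is admissible in (2.6). It satisfies $|\tau^{(k)}(r)|\le k!\,r^{-k}$, and $\tau(r)\ge r/4$ for $r\le1$, as needed for the smoothness of $f$.

We have $\tau(b_j)\ge2^{-j-1}$. On $[b_{j+1},b_j]$, therefore, $\tau(r)\ge2^{-j-2}$ while $r\le2^{-j^2}$, so Proposition 2.5(b) applies. The last assertion follows from (2.11) at $|x|=b_j$. $\square$

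Taking $s$ large in (b) shows that the exponent in Theorem 2.3(b) can be arbitrarily small, even for convex lower-level problems.

The examples do not rely on letting the neighborhood in Definition 1.1 depend on $F$. On a fixed small ball, the paths (2.7) have bounded rates away from $0$. Hence $\mathcal F$ is Lipschitz on that same ball for every objective in the class considered.

## 3. MULTIOBJECTIVE BILEVEL OPTIMIZATION

We now let $F$ have $l\ge2$ components. Only (A) is assumed of $S$, so it may also be the weakly efficient solution map of a multiobjective follower, as in [12, Section 3].

A second objective lets the leader keep the wells apart without making them depend on $x$, and the term $\sigma^2$ disappears. The proof uses only the Lipschitz continuity of $\mathcal F(\cdot)+\mathbb R^l_+$, which follows from that of $\mathcal F$.

**Theorem 3.1.** Assume (A), and let $l\ge2$ and $1\le s<\infty$. If $\mathcal F(\cdot)+\mathbb R^l_+$ is Lipschitz around $0$ for every $F\in C^s$ with $l$ components, then $S$ is $1/s$-Hölder around $0$.

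*Proof.* Objectives of the form $(F_1,0,\dots,0)$ show that Proposition 2.1 applies. Suppose that the conclusion fails, and use Lemma 2.2 with $q_j=s$.

Along a subsequence, $y_j/|y_j|$ converges. Let $\lambda$ be the inner product with the limit, and put $\rho_j:=\lambda(y_j)$. After thinning,
$$\rho_{j+1}\le\rho_j/8,\qquad r_j\le\rho_j/2\le1,\qquad\delta_j\le4^{-j}r_j^s.$$
Put $A_j:=2^{-j}r_j^s\le\rho_j/4$ and
$$b(y):=\sum_iA_i\,\chi\big((y-y_i)/r_i\big),\qquad F:=(\lambda,\,-\lambda-b,\,0,\dots,0).$$
The series converges in $C^s$. On the support of its $i$th term we have $|\lambda-\rho_i|\le\rho_i/4$, so these supports are disjoint.

By hypothesis, there is $L$ such that, for each large $j$, some $y\in S(x_j')$ satisfies
$$\lambda(y)\le\rho_j+L\delta_j,\qquad\lambda(y)+b(y)\ge\rho_j+A_j-L\delta_j. \tag{3.1}$$
Since $\delta_j=o(A_j)$, this gives $b(y)>0$ for large $j$. Thus $y$ lies in the support of some $i$th term, and $i\ne j$ because $|y-y_j|\ge r_j$. If $i<j$, then $\lambda(y)\ge6\rho_j$. If $i>j$, then $\lambda(y)+b(y)\le3\rho_i/2<\rho_j$. Both contradict (3.1) for large $j$. $\square$

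To prove sharpness, we move points out of the cap (2.10) along a vector field that annihilates the Taylor polynomial of $F$. The cap must be chosen before $F$ is known. The next lemma makes this possible, by showing that finitely many limiting directions suffice.

Given $m\ge2$ and $D\ge1$, fix $N\ge m$ with
$$\binom{N+m-1}{m-1}>(ND+1)^{m-2}. \tag{3.2}$$
Let $\Lambda:=\{0,1,\dots,ND\}^m$. Let $\mathcal U$ be the finite set of unit normals to the linear hyperplanes spanned by subsets of $\Lambda$.

**Lemma 3.2.** Suppose that $\langle\omega,\cdot\rangle$ is injective on $\Lambda$. Let $P:\mathbb R^m\to\mathbb R^l$ be polynomial of degree at most $D$, with $l<m$. Then there are $u\in\mathcal U$ and a vector field $\xi$ on $(0,\infty)^m$ such that $\nabla P(y)\xi(y)=0$ and
$$\Delta_{1/t}\,\xi(\Delta_tv)\to u\circ v\quad\text{as }t\downarrow0,$$
uniformly on compact subsets of $(0,\infty)^m$.

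*Proof.* We use the Jacobian criterion: real polynomials are algebraically independent if and only if their gradients are linearly independent at some point.

Take a maximal algebraically independent set of components of $P$. Add coordinate functions to obtain $m-1$ algebraically independent polynomials $Q_1,\dots,Q_{m-1}$. For a polynomial $W$, expand
$$y_1\cdots y_m\det(\nabla Q_1,\dots,\nabla Q_{m-1},\nabla W)=\sum_ib_i(y)\,y_i\,\partial_iW(y). \tag{3.3}$$
The $b_i$ are polynomials of degree at most $(m-1)D$. They do not depend on $W$ and are not all zero. Expression (3.3) vanishes when $W$ is a component of $P$, and when $W$ is a polynomial in the $Q_k$.

Let $y^\beta u$, with $0\ne u\in\mathbb R^m$, be the term of least weight in the vector $b(y)$. Rescale $b$ so that $|u|=1$. Then $\xi(y):=y^{-\beta}\,b(y)\circ y$ has both required properties. It remains to show that $u\in\mathcal U$.

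Let $\mathcal W$ be the space of polynomials of degree at most $N$ in $Q_1,\dots,Q_{m-1}$. Its dimension is the left-hand side of (3.2), and the exponents of its elements, as polynomials in $y$, lie in $\Lambda$. For $0\ne W\in\mathcal W$, let $\alpha(W)$ be its exponent of least weight.

The coefficient of $y^{\alpha(W)+\beta}$ in (3.3) is a nonzero multiple of $\langle u,\alpha(W)\rangle$. Hence $\alpha(W)\perp u$. By Gaussian elimination, $\alpha(W)$ takes exactly $\dim\mathcal W$ values.

A subspace of dimension at most $m-2$ projects injectively onto some $m-2$ coordinates, so it contains at most $(ND+1)^{m-2}$ points of $\Lambda$. By (3.2), the vectors $\alpha(W)$ therefore span $u^\perp$, and $u\in\mathcal U$. $\square$

Counting lowest exponents in this way is a standard device in the theory of Newton–Okounkov bodies; see [7].

**Theorem 3.3.** Let $n\ge1$, $m\ge2$, $1<s<\infty$ and $\alpha>1/s$. There is a convex lower-level problem whose solution map is semialgebraic, has property $L(s,l)$ at $0$ for every $l<m$, and is not $\alpha$-Hölder around $0$.

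*Proof.* Decreasing $s$ slightly, assume that it is rational, and put $D:=\lceil s\rceil-1$. By avoiding finitely many hyperplanes, choose rational numbers
$$1<\omega_1<\dots<\omega_m<\alpha s$$
such that $\langle\omega,\cdot\rangle$ is injective on $\Lambda$. Use (2.6) and (2.10) with $\tau(r)=r^{1/s}$. The map $S$ is semialgebraic, and by (2.11) it is not $\alpha$-Hölder around $0$.

We next choose $c$ and $\eta$. For $u\in\mathcal U$ and a positive vector $c$ with $\gamma(c)=0$,
$$\langle\nabla\gamma(c),u\circ c\rangle=\sum_{i<m}\Big(\frac{\omega_m}{\omega_i}u_i-u_m\Big)c_i^{\omega_m/\omega_i}.$$
All the coefficients vanish only if $u$ is parallel to $\omega$. This is impossible, since $u$ is orthogonal to a nonzero element of $\Lambda$, whereas $\omega$ is positive. We can thus choose $c$ so that none of these finitely many sums vanishes. Then choose $\eta$ so small that, for each $u\in\mathcal U$, the two functions
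$$v\mapsto\langle\nabla\gamma(v),u\circ v\rangle,\qquad v\mapsto\langle a,u\circ v\rangle \tag{3.4}$$
have a common strict sign on $\bar E$.

Now let $F\in C^s$ have $l<m$ components, and write $F=P+R$ as in (2.8). Take $u$ and $\xi$ from Lemma 3.2. Changing both signs if necessary, assume that the functions (3.4) are negative.

Let $(x,y)$ be a moving point. Write $y=\Delta_tv$ and $\zeta:=\Delta_{1/t}\xi(y)$. For small $x$, the vectors $\zeta$ are uniformly bounded, and there is a fixed $\epsilon>0$ with
$$\langle\nabla\gamma(v),\zeta\rangle\le-\epsilon,\qquad\langle a,\zeta\rangle\le-\epsilon.$$
Put $C_0:=\max_{p\in\bar E}|\langle a,\omega\circ p\rangle|$, fix $M>C_0/\epsilon$, and define
$$y(x'):=y+Mh\,\xi(y),\qquad h:=|x'-x|/|x|.$$
As $x'\to x$,
$$\gamma(y(x'))\le t^{\omega_m}\big(\gamma(v)-M\epsilon h+o(h)\big),$$
$$G(x',y(x'))\le G(x,y)+(C_0-M\epsilon)h+o(h).$$
Both right-hand sides are nonpositive near $x$, and $y$ is interior to $[-1,1]^m$. Hence $y(\cdot)$ is a path through $(x,y)$.

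We have $\nabla P(y)\xi(y)=0$, $|\xi(y)|=O(t)$ and $|x|=t^s$. By (2.8), the rate of the path is at most
$$|\nabla_xF(x,y)|+\frac M{|x|}\,|\nabla_yR(x,y)\xi(y)|=O(1)+O(t^{s-1}\cdot t/t^s)=O(1).$$
Constant paths serve at the remaining points, and Lemma 2.4(a) completes the proof. $\square$

Theorems 2.3, 2.6, 3.1 and 3.3 establish the table in Section 1. For $s>1$ and $m\ge3$, a second upper-level objective strictly increases the regularity forced on the follower. Further objectives do not change the exponent until their number reaches $m$.

## 4. EXAMPLES

**Example 4.1** (a convex lower-level problem in the plane). Let $n=1$, $s=2$ and $\omega=(1,3/2)$. Take for $E$ the cap cut from $\Gamma=\{y_2\ge|y_1|^{3/2}\}$ by the chord from $(1,1)$ to $(4,8)$. With $t=|x|^{1/3}$, the map (2.6) becomes
$$S(x)=\big\{y:\ |y_1|^{3/2}\le y_2\le1,\ \ 3y_2\ge7|x|^{1/6}y_1-4|x|^{1/2}\big\}.$$
By Proposition 2.5(a), $\mathcal F$ is Lipschitz around $0$ for every scalar $C^2$ objective. Hence (1.2) holds at $\bar x=0$ for every such objective and every closed $X\ni0$.

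By (2.11), $S$ is not Lipschitz around $0$. It is Lipschitz-like around $(0,y)$ for $y\ne0$, because near such a point its graph coincides with $\mathbb R\times K$. Thus $D^*S(0|0)(0)\ne\{0\}$, and by symmetry this cone is $\mathbb R$. For instance, (1.3) fails at the solution $(\bar x,\bar z)=(0,0)$ for $F=x+y_2$ and $X=[0,1]$.

The Lipschitz constants are not uniform over bounded sets of objectives, even linear ones. For $F=y_2-\epsilon y_1$ with small $\epsilon>0$, direct calculation gives
$$\varphi_o(0)=-\tfrac4{27}\epsilon^3,\qquad\varphi_o\big((3\epsilon/7)^6\big)=-\tfrac{36}{343}\epsilon^3.$$
The difference quotient has order $\epsilon^{-3}$, although $\varphi_o$ is identically zero for $\epsilon=0$. $\square$

**Example 4.2** (a solution map that is nowhere Lipschitz-like). Let $m\ge2$ and $\Omega:=\mathbb R^n\times\{|y|\le1\}$. Choose open sets
$$O_i:=\{(x,y):\ |x-a_i|+|y-c_i|^2<\epsilon_i\},\qquad\epsilon_i\to0,$$
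with disjoint closures in $\operatorname{int}\Omega$ and with union dense in $\Omega$. To do so, enumerate a countable dense subset of $\operatorname{int}\Omega$, and take as the next center the first point outside the closures already chosen. Define
$$\operatorname{gph}S:=\Omega\setminus\bigcup_iO_i.$$
This graph is closed, and each $S(x)$ contains the unit sphere.

Let $F$ be $C^2$ with $l<m$ components, and let $y\in S(x)\setminus S(x')$, say $(x',y)\in O_i$. Choose a unit vector $e\in\ker\nabla_yF(x',y)$ with $\langle e,y-c_i\rangle\ge0$. Take $h>0$ such that $(x',y+he)\in\partial O_i\subseteq\operatorname{gph}S$. Since $(x,y)\notin O_i$,
$$h^2\le|y+he-c_i|^2-|y-c_i|^2\le|x-x'|.$$
Therefore $|F(x',y+he)-F(x,y)|\le C|x-x'|$ for $x,x'$ in a bounded set. Thus $S$ has property $L(2,l)$ at every point.

On the other hand, every ball centered at a point of $\operatorname{gph}S$ meets infinitely many $O_i$. Otherwise, its intersection with $\Omega$ would be covered by finitely many of the disjoint sets $\bar O_i$, and hence by one of them, by connectedness. The center would then lie in $\operatorname{int}\bar O_i=O_i$.

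For any unit vector $p\in\mathbb R^n$, the vector $(-p,0)$ is a Fréchet normal to the complement of $O_i$ at $(a_i+\epsilon_ip,c_i)$. It is therefore also a Fréchet normal to $\operatorname{gph}S$ there. Since the diameters of the $O_i$ tend to $0$, passing to the limit gives
$$D^*S(x|y)(0)=\mathbb R^n\quad\text{for all }(x,y)\in\operatorname{gph}S.$$
Hence, for these objectives, (1.2) always holds, whereas (1.3) fails whenever $N_X(\bar x)\ne\{0\}$.

Moreover, $c_i\in S(a_i+\epsilon_ip)$ and $\operatorname{dist}(c_i,S(a_i))=\sqrt{\epsilon_i}$. Thus $S$ is not $\alpha$-Hölder around any point if $\alpha>1/2$, and the exponent $1/2$ in Proposition 2.1 is sharp. $\square$

## 5. DISCUSSION

For the continuously differentiable objectives of [12], the Lipschitz assumption on $S$ cannot be weakened if $\mathcal F$ is to be Lipschitz for every leader. For smoother objectives with fewer than $m$ components it can, and the table in Section 1 gives the exact limit on the Hölder scale. Example 4.2 shows that passing from the QC (1.2) to the QC (1.3) can lose all information about $D^*\mathcal F(\bar x|\bar z)(0)$.

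The Hölder conditions with exponent below $1$ are necessary for $L(s,l)$ but not sufficient, as single-valued maps show. We have not given an intrinsic characterization of $L(s,l)$ for $s>1$ and $l<m$. We have also shown that the critical exponent is attained by a single map only for $l=1$, with nonconvex values. The convex examples approach it arbitrarily closely.

For numerical methods, a Lipschitz objective should be distinguished from a bound on its Lipschitz constant. In the convex examples, the objective is Lipschitz for each leader in the class considered. A bound that holds on a fixed neighborhood and depends only on the $C^s$ norm of $F$ would, however, force a convex-valued $S$ to be Lipschitz, by the proof of Proposition 2.1.
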